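# The Optimal Cost of Online Clustering of Bandits Under Stochastic and Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In online clustering of bandits, $u$ users share $m$ unknown preference vectors in $\mathbb R^d$, separated by a gap $\gamma$. For i.i.d. contexts with minimum eigenvalue $\lambda_x$, Li, Liu, Dai and Lui (2025) bound the regret incurred by clustering by $\widetilde O(ud/(\gamma^2\lambda_x))$ when $\gamma$ is known. When $\gamma$ is unknown, their bound is $\widetilde O(ud/(\gamma^5\lambda_x^2))$ plus a $T^{1/3}$ term. We give an algorithm, AuditCLUB, that knows none of $\gamma,\lambda_x,m$ and has total regret
$$\widetilde O\Big(\min\Big\{\frac{u}{\gamma^2\lambda_x},\sqrt{udT}\Big\}+d\sqrt{mT}\Big).$$
It saves a factor of $d$ in the clustering cost even against the known-gap bound, and we prove that the cost $u/(\gamma^2\lambda_x)$ is optimal up to logarithmic factors. We also address the fully adversarial setting, which that work left open. With $K$ arms per round and $2\le m\le u/d$, the minimax regret there is $\widetilde\Theta(\sqrt{u\min\{d,K\}T})$, even when the gap is constant. These results are statistical: our algorithms do not run in polynomial time.

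## 1 Introduction

A contextual linear bandit repeatedly chooses an arm whose mean reward is linear in its features. In *online clustering of bandits* (Gentile et al., 2014), the learner serves many users, and users in the same hidden cluster have the same reward function. If the clusters were revealed, one linear bandit per cluster would give regret $\widetilde O(d\sqrt{mT})$. The excess over this benchmark is the regret incurred by clustering.

The usual approach estimates each user's vector separately and then compares the estimates. Li et al. (2025) showed that uniform exploration makes this approach work under a minimum eigenvalue assumption alone. Their algorithm UniCLUB spends about $d/(\gamma^2\lambda_x)$ rounds on every user, and it needs $\gamma$ to know when to stop. Their algorithm PhaseUniCLUB does not need $\gamma$, but its bound is much larger. This leads to the following question.

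> *How much regret must be paid for not knowing the clusters, and does the price rise when the gap is unknown or the contexts are adversarial?*

**Main contributions.** Write $D=\min\{d,K\}$.

- For stochastic contexts, AuditCLUB pays $\widetilde O(u/(\gamma^2\lambda_x))$ for clustering without knowing $\gamma$, $\lambda_x$ or $m$ (Theorem 1). Cluster sizes are arbitrary. The same algorithm also has a gap-free guarantee.
- Every algorithm has regret $\Omega(\min\{u/(\gamma^2\lambda_x),\sqrt{uT}\})$, even with two clusters whose vectors are known (Theorem 2). So an unknown gap costs at most logarithmic factors.
- For adversarial contexts, two well-separated clusters already force regret $\Omega(\sqrt{uDT})$. This is tight up to logarithmic factors when $u\ge md$ (Theorem 3).

**Table 1.** Regret beyond $d\sqrt{mT}$, without logarithmic factors.

| Result | Contexts | Must know | Regret incurred by clustering | Polynomial time |
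|---|---|---|---|---|
| UniCLUB, UniSCLUB (Li et al., 2025) | i.i.d. | $\gamma,\lambda_x$ | $\frac{ud}{\gamma^2\lambda_x}$ | yes |
| PhaseUniCLUB (Li et al., 2025) | i.i.d. | $\lambda_x$ | $\frac{ud}{\gamma^5\lambda_x^2}+(\frac{ud}{\lambda_x})^{2/3}T^{1/3}$ | yes |
| **AuditCLUB (Theorem 1)** | i.i.d. | none of $\gamma,\lambda_x,m$ | $\min\{\frac{u}{\gamma^2\lambda_x},\sqrt{udT}\}$ | no |
| **Lower bound (Theorem 2)** | i.i.d. | | $\min\{\frac{u}{\gamma^2\lambda_x},\sqrt{uT}\}$ | |
| **Upper and lower bound (Theorem 3)** | adversarial | $m\le u/d$ | $\sqrt{uDT}$ | no |

Section 2 reviews earlier work. Sections 3 and 4 describe the two settings and their algorithms, and Section 5 states the theorems. All proofs are in the appendices.

## 2 Related Work

The closest work is Li et al. (2025), whose stochastic setting we adopt and whose bounds we quote from the arXiv version. It follows the graph-based and set-based algorithms of Gentile et al. (2014) and Li et al. (2019), which need further conditions on the contexts. Ghosh et al. (2021) adapt to an unknown gap under similar further conditions, in a model where all users are served in every round. All these methods cluster individual $d$-dimensional estimates.

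A second line of work considers a fixed set of $K$ arms without features (Pal et al., 2023; Lee et al., 2023). Given $m$, Lu and Zhang (2026) attain the optimal gap-free rate $\widetilde O(\sqrt{m(u+K)T})$ in that model. For a single user with adaptively chosen contexts, Jin (2026) determines the minimax regret up to logarithmic factors. These results do not give the gap-dependent cost of clustering, or its cost under adaptive contexts.

We borrow several tools.

- The reduction from bandits to online regression is due to Foster and Rakhlin (2020). The log-determinant exploration rule is due to Foster et al. (2020).
- Our predictor is an instance of the specialists method of Freund et al. (1997).
- Kong et al. (2020) exploit, in mixed linear regression, the fact that classifying a task takes far fewer samples than estimating it.
- Kong and Valiant (2018) estimate prediction error with U-statistics. Foster et al. (2019) use this idea for model selection in bandits.
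- Testing fewer objects more thoroughly, at every scale, is the work-investment strategy of property testing (see Berman et al., 2014). Lee et al. (2023) and Lu and Zhang (2026) also sample at many scales.

## 3 Stochastic Context Setting

### 3.1 Problem Setting

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V^2=x^\top Vx$, and $V^+$ is the pseudoinverse of $V$.

User $i\in[u]$ has an unknown vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$. In round $t\in[T]$, the learner sees a user $i_t$ and a context $\mathcal D_t$ of $K$ feature vectors, normalized to have norm at most $1$. It picks $x_t\in\mathcal D_t$ and receives a reward $r_t\in[-1,1]$ with mean $x_t^\top\theta_{i_t}$. Each reward is drawn afresh from an unknown law determined by $(i_t,x_t)$. The horizon $T$ is known. The regret is
$$R(T)=\sum_{t=1}^T\max_{x\in\mathcal D_t}(x-x_t)^\top\theta_{i_t}.$$

**Assumption 1 (Uniform users).** The users $i_t$ are uniform on $[u]$ and independent of the past.

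**Assumption 2 (Separated clusters).** The vectors $\theta_i$ take $m$ distinct values, whose level sets are the clusters $\mathcal I_1,\dots,\mathcal I_m$. Distinct values are at distance at least $\gamma\in(0,2]$.

**Assumption 3 (Diverse contexts).** The vectors in $\mathcal D_t$ are independent copies of a random vector $X$, independent of $i_t$ and of the past. The matrix $\Sigma=\mathbb E[XX^\top]$ has minimum eigenvalue $\lambda_x>0$.

Throughout,
$$D=\min\{d,K\},\qquad N=\frac1{\gamma^2\lambda_x},\qquad \Lambda=\lceil\log_2(4T)\rceil .$$
Note that $N\ge1/(4\lambda_x)\ge d/4$. The symbol $\lesssim$ hides an absolute constant, and $\widetilde O$ also hides an absolute power of $\Lambda$.

### 3.2 Limitations of Previous Approaches and Key Techniques

Estimating one user's vector to accuracy $\gamma$ takes about $dN$ uniform samples. Choosing among known cluster vectors takes only about $N$. However, $N$ samples per user cannot reveal the vector of a cluster with far fewer than $d$ members, so exact recovery of the clusters is too expensive.

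We therefore allow $O(md)$ users to be misplaced. Naming these exceptions takes $\widetilde O(md)$ bits, the same order as describing the cluster vectors. A predictor that averages over all lists of exceptions can absorb them within the $d\sqrt{mT}$ term.

The harder task is to choose the amount of exploration without knowing $N$ or $m$. We keep a regret budget $B$ and double it only when the data show that it is too small. The evidence comes from *audits*, which explore more heavily on random subsets of users. A *cluster audit* detects that too many users are misplaced. A *regret audit* detects that some set of users is being served badly.

Audit data are never used for prediction. This separation provides the independence that our tests need.

### 3.3 AuditCLUB: Algorithm for Unknown $\gamma$, $\lambda_x$ and $m$

Fix a $1/T$-net $\Theta$ of the unit ball, contained in the ball, with $\ln|\Theta|\le d\Lambda$. The algorithm runs in *stages*. For a stage with budget $B$, let
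$$M=\Big\lceil\frac{B^2}{dDT}\Big\rceil,\qquad J=48\Lambda,\qquad Q=(2J+1)\Lambda,\qquad \Gamma=c_0QMd\Lambda,$$
where $c_0$ is a sufficiently large absolute constant. Here $M$ is the number of clusters that the budget can pay for, and $\Gamma$ is the tolerance of the audits.

**Reference clustering.** A stage starts with two batches of $B$ rounds each, in which arms are chosen uniformly. Let $\mathcal P$ be the set of profiles $\vartheta\in\Theta^u$ with at most $M$ distinct entries. For $S\subseteq[u]$, let $\ell_S(\vartheta)$ be the sum of $(x_t^\top\vartheta_{i_t}-r_t)^2$ over the first-batch rounds with $i_t\in S$. Compute
$$\widetilde\vartheta\in\arg\min_{\vartheta\in\mathcal P}\ \max_{S\subseteq[u],\,\vartheta'\in\mathcal P}\big\{\ell_S(\vartheta)-\ell_S(\vartheta')-64\Lambda|S|\big\}.\tag{1}$$
The level sets of $\widetilde\vartheta$ are called *groups*. Among the profiles in $\Theta^u$ that are constant on groups, let $\bar\vartheta$ minimize the squared loss on the second batch.

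**Predictor.** For $S\subseteq[u]$, let $h(S)=\min_G|S\triangle G|$, where $G$ is a group or the empty set. Each pair $(S,\theta)$ with $\theta\in\Theta$ starts with weight $u^{-h(S)}$. The prediction $v_t$ is the weighted average of $\theta$ over the pairs with $i_t\in S$. An *update* multiplies the weight of each such pair by
$$\exp\Big(\tfrac18\big[(x_t^\top v_t-r_t)^2-(x_t^\top\theta-r_t)^2\big]\Big).$$

**Exploration.** A *greedy* arm maximizes $x^\top v_t$. For $\epsilon>0$, let $p_t^\epsilon$ be a distribution on $\mathcal D_t$ that maximizes
$$\mathbb E_{x\sim p}[x^\top v_t]+\frac\epsilon D\ln\det\mathbb E_{x\sim p}[xx^\top].\tag{2}$$
The determinant is taken on the span of $\mathcal D_t$.

**Epochs and roles.** The rest of the stage consists of epochs of lengths $\tau=B,2B,4B,\dots$. An epoch has *levels* $\pi\in\{1,\frac12,\dots,B/\tau\}$, and we put $\epsilon_\pi=B/(\tau\pi)$. Each level has one *trainer* and a *panel* of $J$ regret auditors. If $Md<u$, it also has a panel of $J$ cluster auditors.

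These roles occupy at most $Q$ slots. Each round is assigned to one of the $Q$ slots uniformly at random. At the start of the epoch, each auditor of level $\pi$ draws its own set $\Xi$ of *sentinels*, including every user independently with probability $\pi$. In its assigned rounds, each role acts as follows.

- A trainer draws from $p_t^{\epsilon_\pi}$ with probability $\pi$ and is greedy otherwise. It then updates the predictor.
- A regret auditor with $i_t\in\Xi$ draws from $p_t^{\epsilon_\pi}$ and records the round.
- A cluster auditor with $i_t\in\Xi$, with probability $\epsilon_\pi$, draws a uniform arm and records the round.

In all other cases, including unused slots, the greedy arm is played and nothing is recorded.

**Tests.** Fix an auditor and one of its rounds $t$. For a regret auditor, put $b_t=v_t$ and $q_t=p_t^{\epsilon_\pi}$. For a cluster auditor, put $b_t=\bar\vartheta_{i_t}$ and let $q_t$ give mass $\epsilon_\pi/K$ to each arm. Define
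$$\phi_t(x)=(x,\;x^\top b_t)\in\mathbb R^{d+1},\qquad H_t=\sum_{x\in\mathcal D_t}q_t(x)\phi_t(x)\phi_t(x)^\top .$$
Let $y_t=(r_t-x_t^\top b_t)\phi_t(x_t)$ if the round is recorded, and $y_t=0$ otherwise. With sums over this auditor's rounds so far whose user is $i$, put
$$V_i=\sum_tH_t,\qquad U_i=\sum_{s\ne t}y_s^\top V_i^+y_t,$$
$$F_i=\sum_{t\text{ recorded}}(r_t-x_t^\top b_t)^2-\min_{\theta\in\Theta}\sum_{t\text{ recorded}}(r_t-x_t^\top\theta)^2 .$$
The auditor *objects* if
$$F_i\ge100\Gamma\ \text{ for some }i\in\Xi,\qquad\text{or}\qquad\sum_{i\in\Xi}U_i\ge100\big(\Gamma+\sqrt{d|\Xi|}\big).\tag{3}$$
The first test finds one large error. The second finds many errors, each of which may be too small to detect alone.

> **Algorithm 1: AuditCLUB**
>
> 1. Let $B$ be the least power of two with $B\ge\max\{ud,\sqrt{dDT}\}$.
> 2. Play the two uniform batches, and compute the groups and $\bar\vartheta$.
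> 3. For $\tau=B,2B,4B,\dots$, run an epoch of length $\tau$ with a fresh predictor and fresh auditors.
> 4. After each round of an epoch, raise an *alarm* if at least half of some panel objects. On an alarm, double $B$ and return to step 2.
>
> The algorithm stops after $T$ rounds in total.

## 4 Adversarial Context Setting

### 4.1 Problem Setting

We keep Assumptions 1 and 2, and replace Assumption 3 by the following.

**Assumption 4 (Adversarial contexts).** The context $\mathcal D_t$ is an arbitrary function of $i_t$ and of the preceding rounds.

### 4.2 Algorithm for Adversarial Contexts

Given a number $\bar m\ge m$, the algorithm SquareCLUB uses the predictor of Section 3.3 with no groups, so that $h(S)=|S|$. In every round it draws from $p_t^\epsilon$ with $\epsilon=\sqrt{D(\bar md+u)\Lambda/T}$, and then updates the predictor. This is a direct application of Foster et al. (2020). The new result in this setting is the lower bound.

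## 5 Theoretical Analysis

Theorems 1, 2 and 3 are proved in Appendices A, B and C.

**Theorem 1 (Regret of AuditCLUB).** *Under Assumptions 1–3, AuditCLUB satisfies*
$$\mathbb E[R(T)]=\widetilde O\Big(ud+\min\Big\{\frac u{\gamma^2\lambda_x},\sqrt{uDT}\Big\}+\sqrt{mdDT}\Big).$$
*In particular,*
$$\mathbb E[R(T)]=\widetilde O\Big(\min\Big\{\frac u{\gamma^2\lambda_x},\sqrt{udT}\Big\}+d\sqrt{mT}\Big).$$

**Remark 1.** Up to logarithmic factors, this improves the clustering term in Theorems 1 and 2 of Li et al. (2025) by a factor of $d$. It improves the one in their Theorem 3 by a factor of $d/(\gamma^3\lambda_x)$ and removes the $T^{1/3}$ term. The proof of the gap-free branch does not use $\lambda_x>0$.

**Theorem 2 (Lower bound for stochastic contexts).** *Let $d\ge3$, $0<\gamma\le1$, $0<\lambda_x\le1/(3d)$, $K\ge\log_2N$ and $T\ge u$. For every algorithm, there is an instance with at most two clusters, satisfying Assumptions 1–3, on which*
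$$\mathbb E[R(T)]=\Omega\Big(\min\Big\{\frac u{\gamma^2\lambda_x},\sqrt{uT}\Big\}\Big).$$
*This holds even if the algorithm knows the two cluster vectors and the law of $X$.*

**Remark 2.** For these parameters and at most $m$ clusters, with $m\ge2$, the minimax regret is therefore $\widetilde\Theta(u/(\gamma^2\lambda_x))$ whenever $uN^2\le T\le u^2N^2/(md^2)$. This is the sense in which the clustering cost in Theorem 1 is optimal. We do not claim a matching lower bound for every combination of parameters.

**Theorem 3 (Adversarial contexts).** *Under Assumptions 1, 2 and 4:*

*(a) SquareCLUB satisfies $\mathbb E[R(T)]\lesssim\sqrt{D(\bar md+u)T\Lambda}$.*

*(b) Let $d\ge3$, $K\ge2$ and $T\ge uD$. For every algorithm, there is an instance with at most two clusters and $\gamma=1$ on which $\mathbb E[R(T)]\ge\frac19\sqrt{uDT}$.*

**Remark 3.** If $2\le m\le u/d$, the choice $\bar m=u/d$ makes the two bounds match up to $\sqrt\Lambda$. Part (b) also rules out any bound $\widetilde O(\mathrm{poly}(u,d,1/\gamma)+d\sqrt{mT})$, as one sees by taking $T$ to be a high fixed power of $u$. So the guarantees of Li et al. (2025) cannot extend to fully adversarial contexts. For comparison, two clusters with $K$ fixed arms allow regret $\widetilde O(\sqrt{(u+K)T})$ (Lee et al., 2023). Adaptive contexts turn this sum into a product when $K\le d$.

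## 6 Conclusion

Under stochastic contexts, the worst-case cost of clustering is $\widetilde\Theta(1/(\gamma^2\lambda_x))$ per user. It can be attained without knowing the gap, the eigenvalue or the number of clusters. Under adversarial contexts, the cost is $\widetilde\Theta(\sqrt{uDT})$ in total when users are numerous.

Our algorithms enumerate exponentially large sets, and we have not optimized logarithmic factors or run experiments. Whether Theorem 1 can be attained in polynomial time remains open, as does its analogue for the smoothed adversary of Li et al. (2025).

## References

- P. Berman, S. Raskhodnikova, G. Yaroslavtsev. $L_p$-testing. STOC, 2014.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
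- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML, 2014.
- A. Ghosh, A. Sankararaman, K. Ramchandran. Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902, 2021.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
- S. Li, W. Chen, S. Li, K.-S. Leung. Improved algorithm on online clustering of bandits. IJCAI, 2019.
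- Z. Li, M. Liu, X. Dai, J. C. S. Lui. Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. ICLR, 2025. arXiv:2501.00891.
- C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- S. Pal, A. S. Suggala, K. Shanmugam, P. Jain. Optimal algorithms for latent bandits with cluster structure. AISTATS, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

## Appendix A. Theoretical Analysis of AuditCLUB

If $T<ud$, both bounds in Theorem 1 follow from $R(T)\le2T$ and $d\le4N$. So assume $T\ge ud$.

The phrase *with high probability* (w.h.p.) means with probability $1-O(T^{-3})$, conditionally on everything before the stage or epoch under discussion. We analyze each epoch as if all its $\tau$ rounds were played, and number them $1,\dots,\tau$. The actual epoch is a prefix of this one.

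An epoch of length $\tau$ is preceded by at least $\tau$ rounds, so $\tau\le T$. There are at most $\Lambda$ stages, at most $\Lambda$ epochs per stage, and at most $\Lambda$ levels per epoch. Put $\kappa=D\tau/B$. Since $B\ge ud$ and $M\le2B^2/(dDT)$,
$$\frac D{\epsilon_\pi}=\kappa\pi,\qquad \kappa u\le\tau,\qquad \kappa Md\le2B,\qquad \kappa\Gamma=\widetilde O(B).\tag{4}$$

### A.1 Exploration and Estimation

Define the predicted gap of an arm and the *deficit* of a round by
$$g_t(x)=\max_{x'\in\mathcal D_t}(x'-x)^\top v_t,\qquad \rho_t=\max_{x\in\mathcal D_t}\big\{|x^\top(\theta_{i_t}-v_t)|-g_t(x)\big\}.$$
Both lie in $[0,2]$. The first lemma is the log-determinant argument of Foster et al. (2020), in the form we need.

**Lemma 1.** *Every arm $x\in\mathcal D_t$ has regret at most $2g_t(x)+2\rho_t$. For every $\epsilon>0$,*
$$\mathbb E_{x\sim p_t^\epsilon}[g_t(x)]\le\epsilon,\qquad \rho_t\le\epsilon+\frac D{4\epsilon}\,\mathbb E_{x\sim p_t^\epsilon}\big[(x^\top(\theta_{i_t}-v_t))^2\big].$$

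*Proof.* For any arm $x^*$,
$$(x^*-x)^\top\theta_{i_t}\le[g_t(x)-g_t(x^*)]+[\rho_t+g_t(x^*)]+[\rho_t+g_t(x)],$$
which proves the first claim.

Let $p=p_t^\epsilon$ and $H=\mathbb E_p[xx^\top]$. The matrix $H$ is invertible on the span of $\mathcal D_t$, whose dimension is at most $D$. The derivative of (2) in the direction from $p$ to the point mass at $x$ is nonpositive. Hence
$$\mathbb E_p[g_t]+\frac\epsilon D\|x\|_{H^+}^2\le g_t(x)+\epsilon .$$
Taking $x$ greedy gives $\mathbb E_p[g_t]\le\epsilon$. For any arm $x$ and $w=\theta_{i_t}-v_t$, the Cauchy–Schwarz and AM–GM inequalities give
$$|x^\top w|\le\frac\epsilon D\|x\|_{H^+}^2+\frac D{4\epsilon}\|w\|_H^2\le g_t(x)+\epsilon+\frac D{4\epsilon}\|w\|_H^2.\qquad\square$$

Define the set of *misplaced* users of a stage, and its size, by
$$\mathcal W=\Big\{i:\|\bar\vartheta_i-\theta_i\|_\Sigma^2\ge\frac1{4N}\Big\},\qquad k=|\mathcal W|.$$
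Distinct cluster vectors are at $\Sigma$-distance at least $N^{-1/2}$. So for every group $G$, the set $G\setminus\mathcal W$ lies inside one cluster. This holds in every stage, whatever its budget.

**Lemma 2.** *If $M\ge m$ and $2048uN\Lambda\le B\le T$, then w.h.p.*
$$\frac Bu\sum_{i=1}^u\|\bar\vartheta_i-\theta_i\|_\Sigma^2\lesssim Md\Lambda\qquad\text{and}\qquad k\lesssim Md .$$

*Proof.* Let $\theta$ denote the true profile, and put $\Delta_S(\vartheta)=\frac Bu\sum_{i\in S}\|\vartheta_i-\theta_i\|_\Sigma^2$. A uniformly chosen arm has the law of $X$. Therefore $\Delta_S(\vartheta)$ is the mean of $\ell_S(\vartheta)-\ell_S(\theta)$.

There are at most $|\Theta|^Mu^{2s}$ pairs $(S,\vartheta|_S)$ with $|S|=s$ and $\vartheta\in\mathcal P$. Apply Lemma 9 to each of them with $\delta=T^{-4}|\Theta|^{-M}(2u^2)^{-s}$. With $a=160Md\Lambda$, we get w.h.p.
$$\ell_S(\vartheta)-\ell_S(\theta)\ge\tfrac12\Delta_S(\vartheta)-a-64\Lambda|S|\qquad\text{for all }S\text{ and all }\vartheta\in\mathcal P.\tag{5}$$

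Round each cluster vector to the net, obtaining $\theta^\circ\in\mathcal P$. Each squared loss changes by at most $4/T$, so $\ell_S(\theta^\circ)\le\ell_S(\theta)+4$. By (5), the objective in (1) is at most $a+4$ at $\theta^\circ$, and hence also at $\widetilde\vartheta$. Taking $\vartheta'=\theta^\circ$ gives
$$\ell_S(\widetilde\vartheta)-\ell_S(\theta)\le a+8+64\Lambda|S|.$$
A second use of (5) yields $\Delta_S(\widetilde\vartheta)\le4a+16+256\Lambda|S|$ for all $S$. Now fix $S=\{i:\Delta_{\{i\}}(\widetilde\vartheta)\ge512\Lambda\}$. The last term is then at most $\frac12\Delta_S(\widetilde\vartheta)$, so $\Delta_S(\widetilde\vartheta)\le8a+32$.

Every $i\notin S$ satisfies $\|\widetilde\vartheta_i-\theta_i\|_\Sigma^2<512\Lambda u/B\le1/(4N)$. So within a group, all users outside $S$ have the same true vector. Define $\vartheta^\dagger$ to equal $\theta_i^\circ$ on any group containing a user $i\notin S$, and to equal $\widetilde\vartheta$ on the other groups. If $i'\in S$ shares a group with $i\notin S$, the triangle inequality gives $\|\theta_i-\theta_{i'}\|_\Sigma\le2\|\widetilde\vartheta_{i'}-\theta_{i'}\|_\Sigma$. Including the rounding error,
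$$\Delta_{[u]}(\vartheta^\dagger)\le8\Delta_S(\widetilde\vartheta)+2\lesssim Md\Lambda .$$

At most $|\Theta|^M$ profiles are constant on groups, and the second batch is independent of the groups. Lemma 9 and the optimality of $\bar\vartheta$ give, w.h.p.,
$$\tfrac12\Delta_{[u]}(\bar\vartheta)\le\tfrac32\Delta_{[u]}(\vartheta^\dagger)+O(Md\Lambda).$$
This proves the first claim. The second follows from $k\le(4uN/B)\Delta_{[u]}(\bar\vartheta)$. $\square$

Let $\xi_{t,\pi}=\mathbb E_{x\sim p_t^{\epsilon_\pi}}[(x^\top(\theta_{i_t}-v_t))^2]$. This quantity is defined in every round, whatever its role.

**Lemma 3.** *In any epoch, w.h.p. every level $\pi$ satisfies*
$$\pi\sum_{t:\,i_t\notin\mathcal W}\xi_{t,\pi}\lesssim Q\Lambda(Md+k),\qquad \pi\sum_t\xi_{t,\pi}\lesssim Q\Lambda\big(md+\min\{Md+k,\,u\}\big).$$

*Proof.* The function $z\mapsto e^{-z^2/8}$ is concave on $[-2,2]$. By Jensen's inequality, an update does not increase the total weight. The initial total weight is at most $|\Theta|(u+1)(1+1/u)^u$. Comparing the final weight of one pair $(S,\theta)$ with this total gives
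$$\sum_{\text{updates }t:\ i_t\in S}\big[(x_t^\top v_t-r_t)^2-(x_t^\top\theta-r_t)^2\big]\lesssim(d+h(S))\Lambda.\tag{6}$$

Let $S$ be a subset of one cluster, fixed before the epoch. Rounding allows us to take $\theta$ in (6) to be that cluster's true vector. Given the past, $i_t$ and $\mathcal D_t$, the trainer of level $\pi$ is selected and draws from $p_t^{\epsilon_\pi}$ with probability $\pi/Q$. So the conditional mean of the contribution of round $t$ to (6) is at least $\mathbf 1\{i_t\in S\}\pi\xi_{t,\pi}/Q$. By Lemma 9, w.h.p.,
$$\pi\sum_{t:\,i_t\in S}\xi_{t,\pi}\lesssim Q\Lambda(d+h(S)).$$

Sum this inequality over three families of sets.

- The sets $G\setminus\mathcal W$ have $h\le|G\cap\mathcal W|$. They give the first claim.
- The sets $\mathcal I_j\cap\mathcal W$ cover the remaining users and contribute $O(Q\Lambda(md+k))$.
- Alternatively, the sets $\mathcal I_j$ cover all users and contribute $O(Q\Lambda(md+u))$.

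Together these give the second claim. $\square$

### A.2 Reliability of the Audits

The *skeleton* of an epoch consists of all its users, contexts and roles, together with the arms and rewards of its trainer rounds. It determines all the quantities $v_t,\rho_t,b_t,q_t,H_t$.

The skeleton is generated without using sentinel sets or audit outcomes. Consequently, given the skeleton, different auditors are independent and their sentinel sets keep their original law. Given also its sentinel set, an auditor's rounds are independent of each other.

Fix a skeleton, a time and an auditor. For every user $i$, whether a sentinel or not, define
$$E_i=\sum_t\sum_{x\in\mathcal D_t}q_t(x)\big(x^\top(\theta_i-b_t)\big)^2,$$
where $t$ runs over this auditor's rounds so far with user $i$. Call such a round *light* if $H_t\preceq V_i/2$. Let $E_i^{\rm lt}$ be the part of $E_i$ that comes from light rounds.

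**Lemma 4.** *For each user, at most $4d$ of these rounds are not light. Given the skeleton and $\Xi$, every sentinel $i$ satisfies*
$$\tfrac12E_i^{\rm lt}\le\mathbb E[U_i]\le E_i,\qquad \operatorname{Var}(U_i)\le16\,\mathbb E[U_i]+64d .$$

*Proof.* Put $w=(\theta_i,-1)$, $\psi=V_i^{1/2}w$ and $A_t=(V_i^+)^{1/2}H_t(V_i^+)^{1/2}$. The matrices $A_t$ are positive semidefinite, and they sum to the projection onto the range of $V_i$. A round that is not light has $\operatorname{tr}A_t>1/2$. So there are at most $2(d+1)\le4d$ such rounds.

We have $\mathbb E[y_t]=H_tw$ and $\mathbb E[y_ty_t^\top]\preceq4H_t$. Thus $(V_i^+)^{1/2}y_t=A_t\psi+\zeta_t$, where the $\zeta_t$ are independent and centered, with covariance at most $4A_t$. Since $\sum_tA_t\psi=\psi$,
$$\mathbb E[U_i]=\sum_t\psi^\top(A_t-A_t^2)\psi .$$
Round $t$ contributes $\psi^\top A_t\psi$ to $E_i$. We always have $0\preceq A_t-A_t^2\preceq A_t$, and light rounds have $A_t-A_t^2\succeq A_t/2$. This proves the bounds on the mean.

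Next,
$$U_i-\mathbb E[U_i]=2\sum_t\zeta_t^\top(I-A_t)\psi+\sum_{s\ne t}\zeta_s^\top\zeta_t,$$
and the two sums are uncorrelated. Therefore
$$\operatorname{Var}(U_i)\le16\sum_t\psi^\top A_t(I-A_t)^2\psi+32\sum_{s\ne t}\operatorname{tr}(A_sA_t)\le16\,\mathbb E[U_i]+32(d+1).\qquad\square$$

**Lemma 5.** *In any epoch, w.h.p. the following hold at every time and for every panel, where $\pi$ is the panel's level.*

*(a) If $\pi\sum_iE_i\le\Gamma$ for all auditors of the panel, then the panel raises no alarm.*

*(b) Suppose that the panel raises no alarm. Let $S\neq\emptyset$ satisfy $\pi\ge\min\{1,32/|S|\}$. If $E_i^{\rm lt}\ge\beta$ for all $i\in S$ and all auditors of the panel, then*
$$\beta\le202\Gamma\qquad\text{and}\qquad\pi|S|\beta\le10^4\big(\Gamma+\sqrt{d\pi u}\big).\tag{7}$$

*Proof.* Condition on the skeleton, and fix a time and an auditor. Given $\Xi$, apply Lemma 9 to the recorded rounds of each sentinel, for the predictions $b_t$ and for every $\theta\in\Theta$. It shows that no net point improves on the squared loss of $\theta_i$ by more than $O(d\Lambda)$. Some net point is worse by at most $4$. So for large $c_0$, with probability at least $19/20$,
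$$\tfrac12E_i-\Gamma\le F_i\le\tfrac32E_i+\Gamma\qquad\text{for all }i\in\Xi.\tag{8}$$
Let $Y$ be the mean of $\sum_{i\in\Xi}U_i$ given $\Xi$. By Lemma 4, the corresponding variance is at most $16Y+64d|\Xi|$.

Suppose first that $\pi\sum_iE_i\le\Gamma$. By Markov's inequality, $\sum_{i\in\Xi}E_i\le20\Gamma$ with probability at least $19/20$. In that case (8) excludes the first test in (3). Also $Y\le20\Gamma$, so by Chebyshev's inequality the second test fires with probability at most
$$\frac{320\Gamma+64d|\Xi|}{\big(80\Gamma+100\sqrt{d|\Xi|}\big)^2}\le\frac1{20}.$$
The auditor therefore objects with probability at most $1/4$.

Suppose next that some pair $(S,\beta)$ meets the conditions on $S$ and $\beta$ in (b) but violates (7). The existence of such a pair depends only on the skeleton, so we may fix one. We have $|S\cap\Xi|\ge\pi|S|/2$ except with probability $e^{-4}$. This follows from Chernoff's bound when $\pi|S|\ge32$, and is trivial when $\pi=1$. Also $|\Xi|\le25\pi u$ except with probability $1/25$. On these two events there are two cases.

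- If $\beta>202\Gamma$, then (8) makes the first test fire.
- If the second inequality in (7) fails, then $Y\ge\pi|S|\beta/4\ge2500\Gamma+500\sqrt{d|\Xi|}$. The threshold of the second test is below $Y/2$. The test fires except with probability $4(16Y+64d|\Xi|)/Y^2\le1/20$.

The auditor therefore objects with probability at least $3/4$.

In either situation, Hoeffding's inequality shows that the panel's vote is wrong with probability at most $e^{-J/8}\le T^{-6}$. A union bound over at most $2\Lambda T$ votes completes the proof. $\square$

### A.3 Consequences of the Audits

The next lemma shows that the budget stops growing. The two after it show that the regret stays controlled while there is no alarm, even if the budget is too small. Put
$$B^*=\max\Big\{\sqrt{mdDT},\ \min\big\{2048uN\Lambda,\sqrt{uDT}\big\}\Big\}.$$

**Lemma 6.** *A stage with $B\ge B^*$ raises an alarm with probability $O(\Lambda T^{-3})$.*

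*Proof.* We have $M\ge m$. We verify the hypothesis of Lemma 5(a) in each epoch.

If $Md\ge u$, there are only regret auditors. For each of them, Lemma 3 gives
$$\pi\sum_iE_i\le\pi\sum_t\xi_{t,\pi}\lesssim Q\Lambda Md.$$

If $Md<u$, then $B<\sqrt{uDT}$, and so $B\ge2048uN\Lambda$. Lemma 2 gives $k\lesssim Md$, and Lemma 3 gives the same bound for regret auditors as before. For a cluster auditor, use $\pi\epsilon_\pi=B/\tau$, then Lemma 9, then Lemma 2:
$$\pi\sum_iE_i\le\frac B\tau\sum_{t=1}^\tau\frac1K\sum_{x\in\mathcal D_t}\big(x^\top(\theta_{i_t}-\bar\vartheta_{i_t})\big)^2\lesssim\frac Bu\sum_i\|\theta_i-\bar\vartheta_i\|_\Sigma^2+\Lambda\lesssim Md\Lambda .$$

None of these implied constants depends on $c_0$. For large $c_0$, all the bounds are at most $\Gamma$. $\square$

**Lemma 7.** *In any epoch, w.h.p. the following holds. For every time $t$ at which there is no alarm and every $A\subseteq[u]$,*
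$$\sum_{s\le t:\ i_s\in A}\rho_s=\widetilde O\Big(B+\big(|A|\,\kappa\,dDT\big)^{1/3}\Big).$$

*Proof.* Let $P_i=\sum_{s\le t:\,i_s=i}\rho_s$. By Lemma 9, there is an absolute constant $c$ such that w.h.p., for all users, auditors and times:

- user $i$ appears at most $2\tau/u+c\Lambda$ times in the epoch;
- the auditor's rounds with user $i$ have total deficit at least $P_i/(2Q)-c\Lambda$.

For a regret auditor of level $\pi$, discard the at most $4d$ rounds of user $i$ that are not light. Apply Lemma 1 to the others. Using (4) and $\epsilon_\pi\le1$, with $c'=2c+8$, we get
$$\frac{\kappa\pi}4E_i^{\rm lt}\ge\frac{P_i}{2Q}-c'd\Lambda-\frac{2B}{u\pi}.\tag{9}$$

We may assume $A\ne\emptyset$. Sort the values $P_i$, $i\in A$, as $P_{(1)}\ge P_{(2)}\ge\cdots$. Then $\sum_jP_{(j)}\le(1+\ln u)\max_jjP_{(j)}$. So there are a nonempty $S\subseteq A$ and a number $\alpha$ such that $P_i\ge\alpha$ on $S$ and $\sum_{i\in A}P_i\le\Lambda|S|\alpha$. It remains to bound $|S|\alpha$.

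If $\alpha\le\max\{8c'Qd\Lambda,\,16QB/u\}$, then $|S|\alpha=\widetilde O(B)$, because $ud\le B$. Otherwise, let $\pi$ be the least power of two that is at least
$$\max\Big\{\min\Big\{1,\frac{32}{|S|}\Big\},\ \frac{16QB}{u\alpha}\Big\}.$$
Then $\pi\le1$. Moreover $\alpha\le4\tau/u+2c\Lambda$ and $2c\Lambda\le\alpha/2$, so $\alpha\le8\tau/u$ and $\pi\ge B/\tau$. Thus $\pi$ is a level.

Each subtracted term in (9) is at most $\alpha/(8Q)$. So Lemma 5(b) applies with $\beta=\alpha/(Q\kappa\pi)$. By the choice of $\pi$, at least one of the following cases holds.

*Case 1: $\pi\le64/|S|$.* The first inequality in (7) gives $|S|\alpha\lesssim Q\kappa\Gamma=\widetilde O(B)$.

*Case 2: $\pi\le32QB/(u\alpha)$.* The second inequality in (7) gives
$$|S|\alpha\lesssim Q\kappa\Gamma+Q\kappa\sqrt{dQB/\alpha}.$$
If the first term is the larger, then $|S|\alpha=\widetilde O(B)$. Otherwise $|S|^2\alpha^3\lesssim Q^3\kappa^2dB$. Since $\kappa B\le DT$, this gives $(|S|\alpha)^3\lesssim Q^3|A|\kappa\,dDT$. $\square$

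**Lemma 8.** *In any epoch of a stage with $Md<u$, w.h.p. the following holds. If there is no alarm at time $\tau$, then $k\kappa=\widetilde O(uN)$.*

*Proof.* Assume $k\ge1$, and let $c$ be a large absolute constant. If $\tau\le cQ\Lambda uN$, then (4) gives $k\kappa\le u\kappa\le\tau=\widetilde O(uN)$.

Otherwise $\lambda_x\tau/(uQ)\ge c\Lambda/4$. Put $\widehat\Sigma_t=\frac1K\sum_{x\in\mathcal D_t}xx^\top$, and note that $\widehat\Sigma_t\preceq I\preceq\Sigma/\lambda_x$. Fix a user $i$ and a cluster auditor. Let $\chi_t$ indicate that round $t$ has this user and this auditor.

The matrices $\chi_t\Sigma^{-1/2}\widehat\Sigma_t\Sigma^{-1/2}$ are independent and bounded by $I/\lambda_x$. Their sum has mean $\frac\tau{uQ}I$. By Lemma 10, w.h.p. for all users and all cluster auditors,
$$\sum_{t=1}^\tau\chi_t\widehat\Sigma_t\succeq\frac\tau{2uQ}\Sigma\succeq\frac2{\lambda_x}\Sigma.\tag{10}$$
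In these rounds $H_t=\epsilon_\pi L_i\widehat\Sigma_tL_i^\top$, for the fixed linear map $L_ix=(x,x^\top\bar\vartheta_i)$. So (10) shows that they are all light at time $\tau$. For $i\in\mathcal W$ it also gives
$$E_i^{\rm lt}\ge\epsilon_\pi\cdot\frac\tau{2uQ}\cdot\frac1{4N}=\frac B{8Q\pi uN}=:\beta .$$

Let $\pi$ be the least level that is at least $\min\{1,32/k\}$. Apply Lemma 5(b) with $S=\mathcal W$. Either $\pi\le64/k$, and we use the first inequality in (7), or $\pi=B/\tau$, and we use the second. In both cases
$$\frac{kB}{QuN}\lesssim\Gamma+\sqrt{duB/\tau}.$$
By (4), we have $\kappa\Gamma=\widetilde O(B)$ and
$$\kappa\sqrt{duB/\tau}=\sqrt{(\kappa d)(\kappa u/\tau)B}\le\sqrt2\,B.$$
Multiplying the previous inequality by $\kappa QuN/B$ proves the claim. $\square$

### A.4 Proof of Theorem 1

Over all stages and epochs, the events above fail with total probability $O(\Lambda^2T^{-3})$. Since $R(T)\le2T$, these failures contribute $O(1)$ to the expected regret. By Lemma 6, it suffices to count the stages with
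$$B\le\bar B:=2\max\{ud,B^*\}.$$
The two uniform batches of such a stage cost at most $4B$.

By Lemma 1, the regret of an epoch is at most $2\sum_tg_t(x_t)+2\sum_t\rho_t$. Given the past, $i_t$, $\mathcal D_t$ and the role, a trainer round has expected predicted gap at most $\pi\epsilon_\pi$. Given the skeleton, the user in an auditor's round is a sentinel with probability $\pi$, so that round has expected predicted gap at most $2\pi\epsilon_\pi$. As $\pi\epsilon_\pi=B/\tau$, we obtain $\mathbb E\sum_{t\le\tau}g_t(x_t)\le2B$.

We now bound the total deficit of the rounds actually played, in two ways. All but possibly the last of these rounds are followed by no alarm, and the last adds at most $2$.

*Gap-free bound.* Apply Lemma 7 with $A=[u]$. Since $B\ge\sqrt{dDT}$, we have $\kappa\le\sqrt{DT/d}$. Hence
$$(u\kappa\,dDT)^{1/3}\le u^{1/3}d^{1/6}\sqrt{DT}\le\sqrt{uDT}+\sqrt{dDT}.$$
The total deficit is therefore $\widetilde O(B+\sqrt{uDT})$.

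*Gap-dependent bound.* For users outside $\mathcal W$, use Lemmas 1 and 3 at level $\pi=1$, together with (4):
$$\sum_{t:\,i_t\notin\mathcal W}\rho_t\le B+\frac\kappa4\sum_{t:\,i_t\notin\mathcal W}\xi_{t,1}=\widetilde O(B+k\kappa).$$
For users in $\mathcal W$, Lemma 7 and $dDT\le B^2$ bound the deficit by
$$\widetilde O\big(B+(k\kappa B^2)^{1/3}\big)=\widetilde O(B+k\kappa).$$
There are three cases for $k\kappa$.

- If $Md\ge u$, then $k\kappa\le Md\kappa\le2B$.
- In the first epoch of a stage, $\kappa=D$, so $k\kappa\le uD\le B$.
- Otherwise, the previous epoch ended without an alarm. It had the same $k$ and parameter $\kappa/2$. Lemma 8 gives $k\kappa=\widetilde O(uN)$.

The total deficit is therefore $\widetilde O(B+uN)$.

Summing the smaller of the two bounds over at most $\Lambda^2$ epochs gives
$$\mathbb E[R(T)]=\widetilde O\big(\bar B+\min\{uN,\sqrt{uDT}\}\big),$$
which is the first claim. The second follows from $D\le d$ and $ud\le\min\{4uN,\sqrt{udT}\}$. $\square$

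## Appendix B. Lower Bound for Stochastic Contexts

The construction has good arms, which barely distinguish the clusters, and informative arms, which are costly to play.

*Proof of Theorem 2.* Put $T'=\min\{T,\lfloor uN^2\rfloor\}$, $n=T'/u\in[1,N^2]$ and $\Delta=1/(8\sqrt n)$. Let $e_1,\dots,e_d$ be the standard basis, and let $\sigma_2,\dots,\sigma_d$ be independent uniform signs. With probability $1/2$ each, let
$$X=\tfrac12(e_1+\sigma_2e_2)\quad\text{(good)},\qquad X=-\tfrac12e_1+\sqrt{2\lambda_x}\sum_{j=3}^d\sigma_je_j\quad\text{(informative)}.$$
Then $\|X\|\le1$ and $\Sigma=\operatorname{diag}(\frac14,\frac18,\lambda_x,\dots,\lambda_x)$. Its minimum eigenvalue is $\lambda_x$, because $\lambda_x\le1/9$.

For labels $z\in\{\pm1\}^u$, set
$$\theta_i=\tfrac12e_1+z_i\big(\Delta e_2+\tfrac\gamma2e_3\big),$$
and let rewards take values in $\{\pm1\}$. Assumptions 1–3 hold.

Good arms have means in $[\frac3{16},\frac5{16}]$, and informative arms have means in $[-\frac12,0]$. So an informative pull costs at least $1/8$ whenever a good arm is available. Flipping $z_i$ changes the mean of a good arm by $\Delta$, and that of an informative arm by $\sqrt{2/N}$.

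Let $R_i(z)$ be the expected regret on user $i$ in the first $T'$ rounds. Let $z'$ be $z$ with coordinate $i$ flipped. We claim that
$$R_i(z)+R_i(z')\ge e^{-25}\sqrt n/128.\tag{11}$$

This is clear if $R_i(z)>\sqrt n$, so assume $R_i(z)\le\sqrt n\le N$. A context has no good arm with probability $2^{-K}\le1/N$. Under $z$, the expected number of informative pulls for user $i$ is therefore at most $n/N+8R_i(z)\le9N$.

For laws on $\{\pm1\}$ with means $a,b\in[-\frac12,\frac12]$, the KL divergence is at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. By the chain rule, the laws of the first $T'$ rounds satisfy
$$\mathrm{KL}(\mathbb P_z\,\|\,\mathbb P_{z'})\le\tfrac43\Big(n\Delta^2+\frac2N\cdot9N\Big)<25 .$$

Let $O_t$ be the event that $i_t=i$ and that the first two arms are the two different good arms. (Here $K\ge2$, since $N\ge9$.) This event has probability $1/(8u)$ and is independent of the past. Given $O_t$, the laws of $x_t$ under $z$ and $z'$ have divergence at most $25$, by data processing.

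Let $x^*$ be the best good arm for user $i$ under $z$. Lemma 11 gives
$$\mathbb P_z(x_t\ne x^*\mid O_t)+\mathbb P_{z'}(x_t=x^*\mid O_t)\ge\tfrac12e^{-25}.$$
Each of these two mistakes costs at least $\Delta$. Summing over $t\le T'$ proves (11).

Average (11) over $z$ and sum over $i$. Some $z$ then has regret $\Omega(u\sqrt n)=\Omega(\min\{uN,\sqrt{uT}\})$. $\square$

## Appendix C. Theoretical Analysis for Adversarial Contexts

*Proof of Theorem 3(a).* Inequality (6) holds for every sequence of users and contexts. Apply it to each cluster $\mathcal I_j$ with its rounded vector, sum over $j$, and take expectations. This gives
$$\mathbb E\sum_t\big(x_t^\top(\theta_{i_t}-v_t)\big)^2\lesssim(md+u)\Lambda.$$
By Lemma 1, $\mathbb E[R(T)]\lesssim\epsilon T+(D/\epsilon)(md+u)\Lambda$. Substituting the value of $\epsilon$ proves the claim. $\square$

For the lower bound, all users share one hidden useful coordinate. The adversary keeps recentering the arms so that no reward reveals anything about which coordinate it is.

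*Proof of Theorem 3(b).* Let $n=\lfloor\min\{d-1,K\}/2\rfloor$, so that $D/4\le n\le D$. Let $\Delta=\frac12\sqrt{un/T}\le\frac12$. Fix orthonormal vectors $e_0,e_1,\dots,e_n,f_1,\dots,f_n$. Draw $j^*\in[n]$ and $z\in\{\pm1\}^u$ uniformly and independently, and set
$$\theta_i=\tfrac12z_ie_0+\Delta(z_ie_{j^*}+f_{j^*}).$$
These vectors have norm at most $1$. They take at most two values, at distance at least $1$. Rewards take values in $\{\pm1\}$.

The adversary keeps numbers $b_{i,j}$, initially zero. To user $i$ it offers the arms
$$x_{\sigma,j}=\tfrac\sigma2(e_j-b_{i,j}f_j),\qquad\sigma\in\{\pm1\},\ j\in[n],$$
repeated as needed to fill $K$ slots. The mean reward of $x_{\sigma,j}$ is $\mathbf 1\{j=j^*\}\,\sigma\frac\Delta2(z_i-b_{i,j})$. If this arm is played and returns $r$, the adversary sets
$$b_{i,j}\leftarrow b_{i,j}+r\sigma\tfrac\Delta2(1-b_{i,j}^2).\tag{12}$$

We prove the following invariant by induction:

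- given the history, $j^*$ is uniform;
- given the history and $j^*=j$, the labels $z_i$ are independent with means $b_{i,j}$.

In particular $|b_{i,j}|\le1$, so all arms have norm at most $1$.

Suppose that $x_{\sigma,j}$ is played for user $i$. If $j^*\ne j$, the reward is a uniform sign, independent of the labels. If $j^*=j$, the reward $r$ has likelihood
$$\tfrac12\Big(1+r\sigma\tfrac\Delta2(z_i-b_{i,j})\Big),$$
whose average over $z_i$ is $1/2$. So $j^*$ remains uniform. Given $j^*=j$, only the law of $z_i$ changes, and Bayes' rule gives (12) as its new mean. This proves the invariant.

It follows that every reward is a uniform sign, given the history and the chosen arm. The learner's expected total reward is therefore zero. Also, each increment in (12) is centered and has size at most $\Delta/2$. Hence, at all times,
$$\mathbb E\sum_{i,j}b_{i,j}^2\le T\Delta^2/4=un/16.$$

The best arm for user $i$ has mean $\frac\Delta2|z_i-b_{i,j^*}|=\frac\Delta2(1-z_ib_{i,j^*})$. By the invariant and Assumption 1, the expected optimal reward in any round is
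$$\frac\Delta2\Big(1-\frac1{un}\,\mathbb E\sum_{i,j}b_{i,j}^2\Big)\ge\frac{15\Delta}{32}.$$
The regret averaged over $(j^*,z)$ is thus at least $\frac{15}{64}\sqrt{unT}\ge\frac19\sqrt{uDT}$. Some fixed $(j^*,z)$ attains this bound. $\square$

## Appendix D. Technical Inequalities

**Lemma 9 (Multiplicative martingale bound).** *Let $Z_t$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $|Z_t|\le4$, $\mathbb E[Z_t\mid\mathcal F_{t-1}]=a_t$ and $\mathbb E[Z_t^2\mid\mathcal F_{t-1}]\le16a_t$. With probability at least $1-2\delta$, for all $n$,*
$$\tfrac12\sum_{t\le n}a_t-32\ln\tfrac1\delta\ \le\ \sum_{t\le n}Z_t\ \le\ \tfrac32\sum_{t\le n}a_t+32\ln\tfrac1\delta .$$

*Proof.* The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E[e^{\pm Z_t/32}\mid\mathcal F_{t-1}]\le e^{\pm a_t/32+a_t/64}.$$
So $\exp\big(\frac1{32}\sum_{t\le n}(Z_t-\frac32a_t)\big)$ and $\exp\big(\frac1{32}\sum_{t\le n}(\frac12a_t-Z_t)\big)$ are supermartingales. Apply Ville's inequality to each. $\square$

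We use this standard bound in two cases. The first is $Z_t\in[0,4]$. The second is an excess squared loss
$$Z_t=\omega_t\big[(f_t-r_t)^2-(\mu_t-r_t)^2\big],\qquad\mu_t=x_t^\top\theta_{i_t},$$
where $\omega_t\in\{0,1\}$ and $f_t\in[-1,1]$ are determined before $r_t$ is drawn. Here $a_t=\mathbb E[\omega_t(f_t-\mu_t)^2\mid\mathcal F_{t-1}]$ and $Z_t^2\le16\,\omega_t(f_t-\mu_t)^2$, so the hypotheses hold.

**Lemma 10 (Matrix Chernoff; Tropp, 2012, Corollary 5.2).** *Let $X_t$ be finitely many independent $d\times d$ matrices with $0\preceq X_t\preceq RI$, and let $\mu=\lambda_{\min}(\sum_t\mathbb E X_t)$. Then*
$$\Pr\Big[\lambda_{\min}\Big(\sum_tX_t\Big)\le\mu/2\Big]\le d\,e^{-\mu/(8R)}.$$

**Lemma 11 (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2).** *For probability measures $P,P'$ and any event $A$,*
$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$
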